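# WHEN OPEN LOOP FEEDBACK SENSOR SCHEDULING IS WITHIN A CONSTANT FACTOR OF OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One of finitely many sensors is read at each time in order to discriminate among finitely many hypotheses. Outputs are independent given the hypothesis and otherwise arbitrary, and uncertainty is measured by Tenney's pairwise obscurity function. For the uniform obscurity function, no feedback law removes more than 32 times the expected obscurity removed by the best open loop schedule. If in addition the sensors are stationary and freely reusable, open loop feedback has cumulative obscurity within a universal factor of that of the best feedback law. For the myopic rule the factor is at most 18. These constants do not depend on the number of hypotheses, the prior, the noise or the horizon. With equally likely hypotheses, constant factor bounds follow for the cumulative rank of the true hypothesis. For general pair weights, the worst case factors are polynomially equivalent to a single integer determined by the weights.

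## I. Introduction

**The problem:** Choosing sensors in response to their earlier outputs is a dynamic program on the set of posterior distributions. With many hypotheses it is out of reach. Tenney [1] found a cost, the obscurity function, for which the best *open loop* schedule solves a deterministic problem. He proposed to recompute that schedule after each observation and use only its first sensor. For a special class of sensors, his continuous time solution reduces to a myopic rule.

This leaves open how much is lost against the best feedback law. The loss could plausibly be large, since an open loop plan gives an observation no credit for showing where to look next. We show that for the uniform obscurity function and stationary sensors the loss is at most a constant factor. We then determine the pairwise obscurity functions for which such a bound holds.

**Applications:** In search, fault localization and diagnosis, the hypotheses are numerous and a single look is often nearly uninformative. A useful guarantee should survive both features. The bounds below make no assumption on the output densities, so they include the Gaussian and Poisson sensors of [1].

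**Perspective:** The classical guarantee for open loop feedback is that it does no worse than the best open loop schedule [2]. Comparisons with optimal feedback are available asymptotically, for a fixed model and vanishing error [3,4]. Exact solutions exist for special structures such as Brownian scanning [5].

Known constant factor bounds rest on diminishing returns or on independence. The greedy rule is within a factor 4 for min sum set cover [6], and this extends to adaptive submodular objectives [7]. For monotone submodular functions of *independent* outcomes, feedback gains at most a factor 2 [8,9]. Here the outputs are dependent through the hypothesis, and obscurity is not adaptive submodular (section VI).

The closest work treats noisy tests by myopic rules, using entropy [10], weights on pairs of hypotheses [11,12], or a reduction to covering [13]. The guarantees of [10,12,13] deteriorate as the number of hypotheses grows and as the tests become noisier. Both dependences are absent here. Those papers use information or error probability as the criterion, so their theorems are not special cases of ours.

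**Overview:** Section II states the problem. Section III turns a feedback law into a schedule by running it on artificial data, drawn from a median of the possible output distributions. Section IV bounds the cumulative cost of the myopic and open loop feedback rules. Section V classifies the obscurity functions, and section VI gives examples showing the limits of the results.

## II. Problem Statement

**Hypotheses:** Exactly one of $H_1,\dots,H_K$ holds. The prior is $\pi=\pi(0)$, and the posterior after $t$ looks is $\pi(t)$. Appendix A lists the notation.

**Observations:** There are $M$ sensors. Under $H_k$, a look with sensor $j$ returns an output with density $p_k^j$, independently of earlier outputs.

A *schedule* is a sequence $\sigma=(j_1,\dots,j_n)$. A *feedback law* $f$ chooses $j_t$ as a measurable function of the earlier outputs, so schedules are special laws. Randomized laws are mixtures of these and need no separate treatment. The distribution of the output string under $H_k$ is written $P_k^f$.

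A nonempty set $\mathcal A$ of admissible schedules may be prescribed. A law is admissible if it produces a member of $\mathcal A$ on every output string. (On strings of probability zero it can be completed in any admissible way.) This covers budgets, single use sensors and slewing limits. It also covers time varying statistics, by treating each sensor at each time as a separate sensor. The problem is called *stationary* when every schedule is admissible.

**Cost:** For densities $P,Q$, with the $L^2$ norm, put

$$\alpha(P,Q)=\int\sqrt{PQ},\qquad h(P,Q)=1-\alpha(P,Q)=\tfrac12\|\sqrt P-\sqrt Q\|^2. \tag{1}$$

**Definition:** An *obscurity function* is

$$v(\pi)=\sum_{k,l}b_{kl}\sqrt{\pi_k\pi_l}, \tag{2}$$

where $b$ is a nonzero, symmetric, nonnegative matrix with zero diagonal. It is *uniform* if $b_{kl}=1/2$ for all $k\ne l$.

This is the pairwise form used in [1]. By Bayes' rule, every law with $n$ looks satisfies

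$$E\,v(\pi(n))=\sum_{k,l}b_{kl}\sqrt{\pi_k\pi_l}\;\alpha(P_k^f,P_l^f). \tag{3}$$

For a schedule, each $\alpha$ in (3) is a product over the looks. This is the eigenfunction property of [1].

**Definition:** The *clarification* achieved by $f$ is

$$G(f)=v(\pi)-E\,v(\pi(n))=\sum_{k,l}b_{kl}\sqrt{\pi_k\pi_l}\;h(P_k^f,P_l^f). \tag{4}$$

We write $G(j)$ for one look with sensor $j$. Clearly $G(\sigma)\le\sum_tG(j_t)$.

**Definition:** The *feedback advantage* $\Gamma(b)$ is the least constant such that $G(f)\le\Gamma(b)\max_{\sigma\in\mathcal A}G(\sigma)$ for all priors, sensors, sets $\mathcal A$ and admissible laws.

In a stationary problem, let $V_s(\pi)$ be the infimum of (3) over laws with $s$ looks. It is nonincreasing in $s$, and $V_0=v$. Define

$$J_T=\sum_{t=0}^TE\,v(\pi(t)),\qquad J_T^*=\sum_{s=0}^TV_s(\pi). \tag{5}$$

Every law has $J_T\ge J_T^*$. The benchmark $J_T^*$ is allowed a different law for each term.

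**The two rules:** The *myopic rule* chooses a sensor maximizing $G(j)$ at the current posterior. It takes $O(MK^2)$ operations per look once the numbers $\alpha(p_k^j,p_l^j)$ are tabulated.

The *open loop feedback rule* takes $\pi(t)$ as prior, finds a schedule of $T-t$ looks that exactly minimizes the remaining cost, and uses its first sensor. In both rules, ties may be broken in any measurable way.

## III. Reduction of Feedback Laws to Schedules

**Two models:** First we compare two output models under the same law. The first inequality below is known up to the constant [14,15], and both are related to the Hellinger process bounds of [16]. We include a short proof.

**Theorem 1:** Let $p^j,q^j$ be two densities for each sensor, and let $P^f,Q^f$ be the resulting distributions of the output string. Let $\sigma=(j_1,\dots,j_n)$ be the random sequence of sensors that $f$ selects under $Q^f$. Then

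$$h(P^f,Q^f)\le4\,E_Q\sum_{t=1}^nh(p^{j_t},q^{j_t}), \tag{6}$$

$$h(P^f,Q^f)\le4\,E_Q\big[1-\alpha(P^\sigma,Q^\sigma)^2\big]. \tag{7}$$

**Proof:** Work under $Q^f$, with outputs $y_t$. Put

$$h_t=h(p^{j_t},q^{j_t}),\qquad X_t=\sqrt{p^{j_t}(y_t)/q^{j_t}(y_t)},\qquad W_t=X_1\cdots X_t,$$

with $W_0=1$. Then $EW_n=\alpha(P^f,Q^f)$. Given the past, $h_t$ is known, $X_t$ has mean $1-h_t$, and $X_t^2$ has mean at most 1.

Let $g(w)=w-w^2/4$ on $[0,2]$ and $g(w)=1$ for $w\ge2$. We claim that

$$E[g(wX_t)\mid\text{past}]\ge g(w)-2h_t\qquad(w\ge0). \tag{8}$$

Since $g(x)\ge x-x^2/4$ for all $x\ge0$, the left side is at least $w(1-h_t)-w^2/4$. This proves (8) for $w\le2$. For $w>2$, use the case $w=2$ and the monotonicity of $g$.

By concavity, $g(w)\le3/4+(w-1)/2$. Hence

$$h(P^f,Q^f)\le2\big(3/4-Eg(W_n)\big). \tag{9}$$

Iterating (8) from $g(W_0)=3/4$ gives (6).

For (7), let $Z_t=\prod_{s\le t}(1-h_s)^2$, which is known before $y_t$ is seen. We have $2h_tZ_t\le Z_{t-1}-Z_t$. Since $0\le g\le1$, (8) gives

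$$E[Z_tg(W_t)\mid\text{past}]\ge Z_{t-1}g(W_{t-1})-2(Z_{t-1}-Z_t).$$

Thus $Eg(W_n)\ge E[Z_ng(W_n)]\ge3/4-2E(1-Z_n)$. Now use (9) and $Z_n=\alpha(P^\sigma,Q^\sigma)^2$. □

**A reference model:** For a probability vector $\mu$ and densities $P=(P_k)$, define the *spread*

$$D_\mu(P)=\sum_{k,l}\mu_k\mu_l\,h(P_k,P_l)=1-\Big\|\sum_k\mu_k\sqrt{P_k}\Big\|^2. \tag{10}$$

It is the variance, under $\mu$, of the vectors $\sqrt{P_k}$.

We need one model $q$ that is close to most hypotheses along *every* schedule of small spread. An average is unsuitable, because a few unusual hypotheses bias it at each look and the bias accumulates. We use the geometric median, whose resistance to outliers is well known [17].

**Theorem 2:** For every $\mu$ there are densities $q^j$ with the following property. For every schedule $\sigma$ with $\varepsilon=D_\mu(P^\sigma)\le1/20$,

$$\sum_k\mu_k\big[1-\alpha(P_k^\sigma,Q^\sigma)^2\big]\le4\varepsilon. \tag{11}$$

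Consequently, the left side is at most $20D_\mu(P^\sigma)$ for every schedule.

**Proof:** Let $\psi_k^j=\sqrt{p_k^j}$. Let $c^j$ minimize $\sum_k\mu_k\|\psi_k^j-c\|$ over the convex hull of $\psi_1^j,\dots,\psi_K^j$. It is nonnegative and nonzero. Set $q^j=(c^j)^2/\|c^j\|^2$.

The squared distance from $\psi_k^j$ to the line through $c^j$ is $1-\alpha(p_k^j,q^j)^2$. Since $\alpha$ multiplies along a schedule,

$$1-\alpha(P_k^\sigma,Q^\sigma)^2\le\sum_t\|\psi_k^{j_t}-c^{j_t}\|^2. \tag{12}$$

Let $x_k$ be the squared distance from $\sqrt{P_k^\sigma}$ to the $\mu$-mean of these vectors, and let $S=\{k:x_k\le1/4\}$. Split $\varepsilon=\sum_k\mu_kx_k$ into the part $\varepsilon_1$ from $S$ and the remainder $\varepsilon_2$. Then

$$\delta:=1-\mu(S)\le4\varepsilon_2\le1/5.$$

Let $\nu$ be $\mu$ conditioned on $S$. For $k,l\in S$ we have $h(P_k^\sigma,P_l^\sigma)\le1/2$, and therefore

$$\sum_th(p_k^{j_t},p_l^{j_t})\le-\ln\alpha(P_k^\sigma,P_l^\sigma)\le(2\ln2)\,h(P_k^\sigma,P_l^\sigma).$$

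Average over $\nu\times\nu$. A variance is at most the mean squared distance to any point, so

$$\sum_tD_\nu(p^{j_t})\le(2\ln2)\,D_\nu(P^\sigma)\le(2\ln2)\,\frac{\varepsilon_1}{1-\delta}. \tag{13}$$

Now fix a sensor and omit its superscript. Put $\bar\psi=\sum_k\nu_k\psi_k$, $\beta=D_\nu(p)^{1/2}$ and $d=\|\bar\psi-c\|$. Under $\nu$, the mean distance of $\psi_k$ to $\bar\psi$ is at most $\beta$, and its mean distance to $c$ is at least $d$. By the minimality of $c$,

$$0\le\sum_k\mu_k\big(\|\psi_k-\bar\psi\|-\|\psi_k-c\|\big)\le(1-\delta)(\beta-d)+\delta d.$$

Hence $d\le\beta(1-\delta)/(1-2\delta)\le4\beta/3$, and

$$\sum_k\nu_k\|\psi_k-c\|^2=\beta^2+d^2\le\tfrac{25}{9}D_\nu(p). \tag{14}$$

By (12)–(14), the terms of (11) with $k\in S$ total at most $\frac{50\ln2}{9}\varepsilon_1\le4\varepsilon_1$. The other terms total at most $\delta\le4\varepsilon_2$. □

**The value of feedback:** We now run a law on outputs simulated from $q$ and keep only its sequence of sensors. Extracting a schedule from a simulated run is the device of [8,9]. There the simulation uses the true distribution of the outputs.

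**Theorem 3:** For the uniform obscurity function, any prior, and any admissible law $f$ with $n\ge1$ looks,

$$G(f)\le32\max_{\sigma\in\mathcal A}G(\sigma), \tag{15}$$

$$G(f)\le4n\max_jG(j). \tag{16}$$

**Proof:** Take $\mu_k$ proportional to $\sqrt{\pi_k}$. Then $G$ is a fixed multiple of $D_\mu$, so it suffices to prove both bounds for $D_\mu$.

For any reference model, put $\bar h=\sum_k\mu_kh(P_k^f,Q^f)$. The inner product of $\sum_k\mu_k\sqrt{P_k^f}$ with the unit vector $\sqrt{Q^f}$ is $1-\bar h$. By (10),

$$D_\mu(P^f)\le1-(1-\bar h)^2\le2\bar h. \tag{17}$$

For (15), let $\varepsilon=\max_{\sigma\in\mathcal A}D_\mu(P^\sigma)$. If $\varepsilon>1/20$, the claim follows from $D_\mu\le1$. Otherwise use the model of Theorem 2. The simulated schedule is always admissible, so (7) and (11) give $\bar h\le16\varepsilon$. Now apply (17).

For (16), let $\varepsilon=\max_jD_\mu(p^j)$, and take $\sqrt{q^j}$ proportional to $\sum_k\mu_k\sqrt{p_k^j}$. By (10),

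$$\sum_k\mu_kh(p_k^j,q^j)\le y:=1-\sqrt{1-\varepsilon}.$$

Thus $\bar h\le4ny$ by (6). The function $\chi(x)=1-\max(1-x,0)^2$ is nondecreasing and concave, and $\chi(0)=0$. Hence $D_\mu(P^f)\le\chi(4ny)\le4n\chi(y)=4n\varepsilon$. □

**Corollary 3a:** If $b$ has exactly one positive eigenvalue, then (15) and (16) hold with 64 and 8 in place of 32 and 4.

**Proof:** We may assume $v(\pi)>0$. Put $e_{kl}=b_{kl}\sqrt{\pi_k\pi_l}/v(\pi)$ and $\mu_k=\sum_le_{kl}$.

The form $e$ is positive on the vector of ones, and it is not positive definite on any plane. A vector $x$ with $\sum_k\mu_kx_k=0$ is $e$-orthogonal to the vector of ones, so $x^{\mathsf T}ex\le0$. For such $x$,

$$\sum_k\mu_kx_k^2\le\tfrac12\sum_{k,l}e_{kl}(x_k-x_l)^2\le2\sum_k\mu_kx_k^2.$$

Applying this to each coordinate of the centered vectors $\sqrt{P_k}$ gives $D_\mu\le G/v(\pi)\le2D_\mu$ for every law. The bounds on $D_\mu$ in the proof of Theorem 3 hold for every $\mu$. □

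The corollary covers $b_{kl}=\|\theta_k-\theta_l\|^2$ for any points $\theta_k$ of a Euclidean space, since this form is nonpositive on the hyperplane $\sum_kx_k=0$. In particular, it covers Hamming distances. It also covers the case in which $b_{kl}$ indicates that $H_k$ and $H_l$ lie in different classes. Up to scale, the functions (12) and (119) of [1] are of this last kind.

## IV. Cumulative Cost of the Two Rules

Throughout this section the problem is stationary.

**From clarification to cost:** Fix a law and write $v_t=v(\pi(t))$. Define its *rate* $\rho_t\in[0,1]$ by

$$E[v_{t+1}\mid y_1,\dots,y_t]=(1-\rho_t)v_t,$$

with $\rho_t=0$ when $v_t=0$. Thus $v_t$ is a supermartingale.

For a bounded stopping time $\tau$, the martingale property of the posterior and the Cauchy–Schwarz inequality give $E\sqrt{\pi_k(\tau)\pi_l(\tau)}\le\sqrt{\pi_k\pi_l}$. Insert this in (3) for a fixed law with $s$ looks, and take the infimum over such laws. The result is

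$$E\,V_s(\pi(\tau))\le V_s(\pi). \tag{18}$$

The next theorem says that a law is nearly optimal if it is slow only at posteriors from which every law is slow. Its proof adapts the charging argument of [6] to stopping times.

**Theorem 4:** Let $c>0$, and let $t_0\ge1$ and $s_0\ge0$ be integers. Suppose that for all $t<t_0$ and $1\le s\le s_0$,

$$cs\rho_t\le1\quad\text{implies}\quad V_s(\pi(t))\ge v_t/2. \tag{19}$$

Then

$$\sum_{t<t_0}Ev_t\le2c\sum_{s<s_0}V_s(\pi)+2t_0V_{s_0}(\pi). \tag{20}$$

**Proof:** For $0\le s\le s_0$, let $\tau_s$ be the first $t<t_0$ with $cs\rho_t\le1$, or $t_0$ if there is none. Condition (19) is automatic for $s=0$. With (18) it gives

$$E[v_{\tau_s};\ \tau_s<t_0]\le2V_s(\pi). \tag{21}$$

Fix $t<t_0$. If $cs_0\rho_t\le1$, then $\tau_{s_0}\le t$. Otherwise $\rho_t>0$, and every integer $s$ in $[0,1/(c\rho_t)]$ has $s<s_0$ and $\tau_s\le t$. There are more than $1/(c\rho_t)$ such integers. In either case,

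$$v_t\le c\sum_{s<s_0}\rho_tv_t\,1\{\tau_s\le t\}+v_t\,1\{\tau_{s_0}\le t\}.$$

Take expectations and sum over $t<t_0$. For each $s<s_0$, the expected decrements $\rho_tv_t$ telescope to at most the left side of (21). For each $t$, the last term has expectation at most $E[v_{\tau_{s_0}};\tau_{s_0}<t_0]$, by the supermartingale property. Applying (21) proves (20). □

**The myopic rule:** Let $\gamma\ge1$ be such that $G(f)\le\gamma n\max_jG(j)$ for all priors, all $n$, and all laws with $n$ looks. We may take $\gamma=4$ for the uniform function, $\gamma=8$ under Corollary 3a, and $\gamma=\Gamma(b)$ in general.

**Theorem 5:** In a stationary problem, the myopic rule satisfies

$$J_T\le(4\gamma+2)\,J_T^* \tag{22}$$

for every prior and every $T$. In particular, $J_T\le18J_T^*$ for the uniform obscurity function. Also, for all $t\ge0$ and $s\ge1$,

$$Ev_t-V_s(\pi)\le\Big(1-\frac1{\gamma s}\Big)^t\big(v(\pi)-V_s(\pi)\big). \tag{23}$$

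**Proof:** By the definition of the rule and of $\gamma$,

$$v_t-V_s(\pi(t))\le\gamma s\rho_tv_t. \tag{24}$$

Thus (19) holds with $c=2\gamma$. Continue the rule for one extra look, and take $t_0=s_0=T+1$. Since $(T+1)V_{T+1}(\pi)\le J_T^*$, (20) gives (22).

Taking expectations in (24) and using (18) gives $Ev_t-V_s(\pi)\le\gamma s(Ev_t-Ev_{t+1})$. This yields (23) by induction. □

The projection rule (104) of [1] scores a sensor with $-\ln\alpha$ in place of $1-\alpha$. If all these logarithms are at most $\delta>0$, its choice achieves at least $(1-e^{-\delta})/\delta$ times the best $G(j)$. Theorem 5 then holds for that rule with $\gamma$ multiplied by $\delta/(1-e^{-\delta})$.

**The open loop feedback rule:** An optimal schedule need not begin with the myopic choice. It can, however, begin slowly only if every short schedule achieves little.

**Theorem 6:** Let $v(\pi)>0$. Let a schedule of $N\ge1$ looks minimize $J_N$ among schedules, and let its first look have clarification $\rho\,v(\pi)$. Then:

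a) the successive decreases of its expected obscurity are nonincreasing;

b) for every schedule $\sigma$ of $n$ looks and every integer $1\le L\le N+1$,

$$\frac{G(\sigma)}{v(\pi)}\le\frac nL+\frac{L\rho}2. \tag{25}$$

**Proof:** Index the terms of (2) by $i$, and let $e_i$ be their values divided by $v(\pi)$. Let $u_i(s)$ be the product of the factors $\alpha$ for term $i$ over the first $s$ looks of the optimal schedule. Put $F(s)=\sum_ie_iu_i(s)$.

a) Exchanging looks $s$ and $s+1$ changes only $F(s)$. By optimality, the decrease at look $s$ is at least what the next sensor would achieve in its place. Since $u_i(s-1)\ge u_i(s)$, that is at least the decrease at look $s+1$.

b) By a), $F(s)\ge1-s\rho$. The claim is trivial if $n\ge L$, so assume $n\le N$. Let $d_i\in[0,1]$ be the fraction of term $i$ removed by $\sigma$, and put $\varphi=\sum_ie_id_i=G(\sigma)/v(\pi)$.

Consider $\sigma$ followed by the first $N-n$ looks of the optimal schedule. Its cost, divided by $v(\pi)$, is at most

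$$n+\sum_{s=0}^N\sum_ie_i(1-d_i)u_i(s).$$

This cannot be less than $\sum_{s=0}^NF(s)$. Hence

$$\sum_{s=0}^N\sum_ie_id_iu_i(s)\le n.$$

The inner sum is nonnegative, and it is at least $\varphi-(1-F(s))\ge\varphi-s\rho$. Keeping the terms with $s<L$ gives $L\varphi-L^2\rho/2\le n$. □

**Theorem 7:** Let $\Gamma\ge\Gamma(b)$ be an integer. In a stationary problem, the open loop feedback rule satisfies

$$J_T\le(32\Gamma^2+16\Gamma)\,J_T^* \tag{26}$$

for every prior and every $T$. One may take $\Gamma=32$ for the uniform obscurity function, and $\Gamma=64$ if $b$ has exactly one positive eigenvalue.

**Proof:** The case $T=0$ is trivial. For $T\ge1$, put

$$t_0=\lfloor T/2\rfloor+1,\qquad s_0=\lfloor t_0/(4\Gamma)\rfloor,\qquad c=8\Gamma^2.$$

Suppose that $t<t_0$, $1\le s\le s_0$, $v_t>0$ and $cs\rho_t\le1$. The plan made at time $t$ has $N=T-t\ge1$ looks, and $L=4\Gamma s$ satisfies $L\le t_0\le N+1$. By (25), every schedule of $s$ looks started from $\pi(t)$ removes at most the fraction

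$$\frac1{4\Gamma}+2\Gamma s\rho_t\le\frac1{2\Gamma}$$

of $v_t$. Every feedback law with $s$ looks therefore removes at most half. This is (19).

Since $t_0\le4\Gamma(s_0+1)$ and $s_0\le T$, we have $t_0V_{s_0}(\pi)\le4\Gamma J_T^*$. Theorem 4 now gives

$$\sum_{t<t_0}Ev_t\le(16\Gamma^2+8\Gamma)J_T^*.$$

Finally, $Ev_t$ is nonincreasing and $T+1\le2t_0$, so $J_T$ is at most twice this sum. □

The discrete time criterion (22) of [1] omits the term $t=0$. The conclusions do not depend on that term.

**Corollary 7a:** If both sums in (5) start at 1, then (22) and (26) hold with their constants tripled.

**Proof:** Both rules have $Ev_1\le2V_1(\pi)$. This is clear for the myopic rule. For open loop feedback, let $F(s)$ now denote the expected obscurity along the initial plan. Insert the best single look at the front of that plan and drop its last look. The new cost is at most $2V_1(\pi)+\sum_{s=2}^{T-1}F(s)$, so optimality gives $F(1)\le2V_1(\pi)$.

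Now apply (22) or (26) from time 1 onward. By (18),

$$E\sum_{s=0}^{T-1}V_s(\pi(1))\le Ev_1+\sum_{s=1}^{T-1}V_s(\pi)\le3\sum_{s=1}^TV_s(\pi).\qquad\square$$

**Ranking the hypotheses:** The bounds also apply to an ordinary Bayes risk. Suppose the hypotheses are listed at each time in order of posterior probability, and let $R(t)$ be the number listed ahead of the true one.

**Corollary 7b:** In a stationary problem with equally likely hypotheses, the myopic rule for the uniform obscurity function has $\sum_{t=0}^TER(t)$ at most 72 times that of any feedback law. The same holds for open loop feedback, with four times the constant in (26).

**Proof:** For any law, with $P_k$ the distribution of its first $t$ outputs,

$$ER(t)=\frac1K\sum_{k<l}\int\min(P_k,P_l),\qquad Ev_t=\frac1K\sum_{k<l}\alpha(P_k,P_l).$$

Hence $ER(t)\le Ev_t$. By Cauchy–Schwarz, $\alpha(P_k,P_l)^2\le2\int\min(P_k,P_l)$.

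Running the first $s$ looks of a competing law $f$ twice, starting it afresh the second time, squares each $\alpha$. Thus $V_{2s}(\pi)\le2ER^f(s)$, and

$$J_T^*\le2\sum_{s\le T/2}V_{2s}(\pi)\le4\sum_{s=0}^TER^f(s).$$

Theorems 5 and 7 complete the proof. □

## V. Classification of Obscurity Functions

Some obscurity functions pose several almost unrelated questions. A sensor that shows which question is relevant is then valuable, although it removes little obscurity. This turns out to be the only obstruction to a constant factor bound.

**Definition:** Put $B(x,y)=\sum_{k,l}b_{kl}x_ky_l$. The *separation number* $m(b)$ is the largest $m$ for which there are nonnegative vectors $x^1,\dots,x^m$ with disjoint supports such that

$$B(x^a,x^a)=1\ \text{ for all }a,\qquad\kappa:=\sum_{a\ne a'}B(x^a,x^{a'})<1. \tag{27}$$

The sum is over ordered pairs.

The Gram matrix in (27) is strictly diagonally dominant, so $m(b)$ is at most the number of positive eigenvalues of $b$.

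Also, $m(b)=1$ whenever $b$ satisfies the triangle inequality. To see this, multiply $b_{kl}\le b_{ki}+b_{il}$ by $x_kx_ly_i$ and sum, obtaining $B(x,x)\|y\|_1\le2B(x,y)\|x\|_1$. Multiplying by the same inequality with $x,y$ exchanged gives $B(x^1,x^2)\ge1/2$, which contradicts (27).

**Theorem 8:** Let $m=m(b)$.

a) There is a universal constant $C$ such that $m/3\le\Gamma(b)\le Cm^9$.

b) There are a prior and a stationary problem in which, for every $T\ge m$, both rules cost at least $m/4$ times as much as the best feedback law.

**Proof:** The upper bound is proved in Appendix B.

For the lower bounds, take vectors as in (27) and call their supports *groups*. Let $\sqrt\pi$ be proportional to $\sum_ax^a$. Choose units in which each group contributes 1 to $v(\pi)$, so that $v(\pi)=m+\kappa$. Use $m+1$ noiseless sensors. Sensor 0 reports the group. Sensor $a\ge1$ reports the true hypothesis if it lies in group $a$, and says "no" otherwise.

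Sensor 0, followed by the sensor it indicates, removes all obscurity at total cost at most $2m+1$. A schedule of two looks removes at most $2+\kappa<3$. Hence $\Gamma(b)\ge m/3$.

Now suppose that only answers "no" have been received, and that $m'\ge1$ groups remain untested. Rescale so that each again contributes 1. The sensor of an untested group removes at least 1, and any other sensor removes less. So the myopic rule tests a new group.

Open loop feedback does the same. Otherwise, by Theorem 6a, all decreases in its plan would be less than 1. The plan would then never test a new group, and its expected obscurity would stay at least $m'$. Testing a new group at once brings it below $m'$, a contradiction.

Under either rule, then, the pairs within $m-t$ of the groups still have $\alpha=1$ at time $t\le m$. By (3),

$$J_T\ge m(m+1)/2\ge(m/4)(2m+1).\qquad\square$$

**Corollary 8a:** For any family of obscurity functions, on any numbers of hypotheses, the following are equivalent:

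a) $m(b)$ is bounded;

b) $\Gamma(b)$ is bounded;

c) the myopic rule is within a fixed factor of optimal for all priors, stationary problems and horizons;

d) the same is true of open loop feedback.

In particular, all four hold for the family of all metrics $b$.

**Proof:** Combine Theorems 5, 7 and 8. □

## VI. Examples

**Testing:** Let $K=2^n$ equally likely faults be the leaves of a complete binary tree. Each internal node has a sensor that reports "left", "right" or "not below this node". Feedback locates the fault in $n$ looks. A schedule of $t$ looks divides the leaves into at most $2t+1$ cells.

Two conclusions follow. First, (15) has no analogue for entropy or error probability, the other two penalties considered in [1]. In $n$ looks, feedback removes $n$ bits of entropy, while a schedule removes at most $\log_2(2n+1)$. Feedback lowers the error probability by $1-2^{-n}$, while a schedule lowers it by at most $2n2^{-n}$.

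Second, replanning is essential in Theorem 7. After $t$ looks, a schedule leaves at least the fraction $1/(2t+1)-1/K$ of the uniform obscurity. For $T=K$ its cost is therefore at least of order $v(\pi)\ln K$. Descending the tree costs at most $2v(\pi)$.

**Search:** One of $K$ equally likely bins holds a target, and the obscurity function is uniform. A look at an empty bin returns "clear" with probability $\lambda\in(0,1)$. In all other cases it returns nothing. Then $G(j)\le1-\sqrt{1-\lambda}$.

Let $f$ stay at a bin until it is cleared and then move to the next, for $n<K$ looks. Let $u_k$ be the number of looks remaining when bin $k$ is reached, or 0 if it is not reached. For $k\le n<l$,

$$h(P_k^f,P_l^f)=E\big[1-(1-\lambda)^{u_k/2}\,\big|\,H_l\big].$$

Under $H_l$, each look leads to a new bin with probability $\lambda$. For fixed $\lambda$, the sum over $k$ is therefore $\lambda n-O(1)$, and $G(f)\ge(1-n/K)(\lambda n-O(1))$.

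Let $K\to\infty$ and then $n\to\infty$. The resulting lower bound on $G(f)/(n\max_jG(j))$ tends to $1+\sqrt{1-\lambda}$, which approaches 2 as $\lambda\to0$. So neither constant in Theorem 3 can be less than 2. Adaptive submodularity [7] would force this ratio to be at most 1, so it fails here.

**Surveillance:** Let $H_1$ mean that no target is present, and penalize equally just the pairs $(1,k)$, as in (12) of [1]. Take a uniform prior. Sensor $j$ reports without noise whether the target lies in a set $S_j$, where these sets have union $\{2,\dots,K\}$.

Only the sequence of sensors used under $H_1$ affects (3). For $T\ge M$, minimizing $J_T$ is thus the min sum set cover problem, which is NP-hard to approximate within any factor below 4 [6]. This $b$ has one positive eigenvalue. For such matrices, the best factor attainable in polynomial time is therefore between 4 and the myopic bound of 34, unless P = NP.

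## VII. Summary and Future Directions

For conditionally independent outputs and pairwise obscurity functions, we have shown that:

a) for the uniform function, feedback increases clarification by at most a factor 32, under any constraints on the sensor sequence;

b) for the uniform function and stationary problems, the myopic and open loop feedback rules have cumulative cost within universal factors of optimal;

c) with equally likely hypotheses, b) also holds for the cumulative rank of the true hypothesis;

d) the bounds in a) and b) extend, with other constants, to exactly those families of weights with bounded separation number.

Several questions remain.

a) *Constants:* No attempt was made to optimize the constant in Theorem 7 or the exponent in Theorem 8.

b) *Error probability:* The uniform obscurity bounds the error probability from above [1]. No constant factor comparison with the least cumulative error probability is proved here.

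c) *Sensor dynamics:* Section III permits switching constraints. Section IV does not, since its proofs reorder looks and restart laws.

## APPENDIX A: NOTATION

| Symbol | Quantity | Defined |
|---|---|---|
| $\alpha,\ h$ | affinity, squared Hellinger distance | (1) |
| $b,\ v$ | pair weights, obscurity function | (2) |
| $D_\mu$ | spread | (10) |
| $f,\ \sigma,\ \mathcal A$ | feedback law, schedule, admissible set | section II |
| $G$ | clarification | (4) |
| $\Gamma(b)$ | feedback advantage | section II |
| $J_T,\ J_T^*$ | cumulative cost, its lower bound | (5) |
| $m(b)$ | separation number | (27) |
| $\rho_t$ | fractional decrease expected from the next look | section IV |
| $V_s$ | least expected obscurity after $s$ looks | section II |

## APPENDIX B: PROOF OF THE UPPER BOUND IN THEOREM 8

Fix a prior with $v(\pi)>0$. Put $e_{kl}=b_{kl}\sqrt{\pi_k\pi_l}$ and $\mu_k=\sum_le_{kl}$. Discard the hypotheses with $\mu_k=0$, which do not enter (4). For sets of hypotheses, write

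$$e(S,U)=\sum_{k\in S,\,l\in U}e_{kl},\qquad\partial S=e(S,S^c).$$

Let $m=m(b)$ and $\theta=1/(2(m+1)^2)$.

We divide the hypotheses into at most $m$ well connected classes, following the approach of Oveis Gharan and Trevisan [18]. Each class then receives its own reference model.

**Cores:** Call $r$ disjoint nonempty sets an *$r$-family* if each satisfies $\partial S\le r\theta\mu(S)$. The whole set is a 1-family.

There is no $(m+1)$-family. Suppose $S_1,\dots,S_{m+1}$ were one, and put $\eta=(m+1)\theta\le1/4$. Then $I_a:=e(S_a,S_a)\ge(1-\eta)\mu(S_a)>0$. Let $x^a$ be the restriction of $\sqrt\pi$ to $S_a$, divided by $\sqrt{I_a}$. Then $B(x^a,x^a)=1$. Since $1/\sqrt{I_aI_{a'}}\le\frac12(1/I_a+1/I_{a'})$,

$$\sum_{a\ne a'}B(x^a,x^{a'})\le\sum_a\frac{\partial S_a}{I_a}\le\frac{(m+1)\eta}{1-\eta}\le\frac23.$$

This contradicts the definition of $m$.

Hence, for some $r\le m$, there is an $r$-family but no $(r+1)$-family. Choose an $r$-family $S_1,\dots,S_r$ of least total cardinality, and call its members *cores*.

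Split a core $S_a$ into nonempty parts $U,U'$. By minimality, both parts have $\partial>r\theta\mu$. At least one has $\partial>(r+1)\theta\mu$, since there is no $(r+1)$-family. Therefore

$$2e(U,U')=\partial U+\partial U'-\partial S_a\ge\theta\min(\mu(U),\mu(U')). \tag{B-1}$$

Likewise, every set $U$ disjoint from all the cores has $\partial U\ge(r+1)\theta\mu(U)$.

**Classes:** Among partitions $C_1,\dots,C_r$ with $C_a\supseteq S_a$, choose one with least total weight between classes. Let $U\subseteq C_a\setminus S_a$. Moving $U$ to another class cannot lower this weight, so $e(U,C_{a'})\le e(U,C_a\setminus U)$ for each $a'\ne a$. Thus

$$e(U,C_a\setminus U)\ge\partial U/r\ge\theta\mu(U). \tag{B-2}$$

Now take any $U\subseteq C_a$, and put $z=e(U,C_a\setminus U)$. Replacing $U$ by its complement in $C_a$ if necessary, assume $\mu(U\cap S_a)\le\mu(S_a)/2$. By (B-1), $\mu(U\cap S_a)\le2z/\theta$. By (B-2) applied to $U\setminus S_a$,

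$$\theta\mu(U\setminus S_a)\le z+\mu(U\cap S_a).$$

Hence $\mu(U)\le5z/\theta^2$. With $\phi=\theta^2/5$, we have shown that

$$e(U,C_a\setminus U)\ge\phi\min(\mu(U),\mu(C_a\setminus U))\qquad\text{for all }U\subseteq C_a. \tag{B-3}$$

Cheeger's inequality [19] states that a finite reversible Markov chain with conductance at least $\phi$ has second largest eigenvalue at most $1-\phi^2/2$. Apply it to the chain on $C_a$ that moves from $k$ to $l$ with probability $e_{kl}/\mu_k$ and otherwise stays at $k$. By (B-3), every real vector $x$ with $\mu$-mean $\bar x$ on $C_a$ satisfies

$$\sum_{k\in C_a}\mu_k(x_k-\bar x)^2\le\phi^{-2}\sum_{k,l\in C_a}e_{kl}(x_k-x_l)^2.$$

Let $\mu^a$ be $\mu$ restricted to $C_a$ and normalized. Apply the last inequality to the coordinates of the vectors $\sqrt{P_k^\sigma}$, and sum over the classes. This gives

$$\sum_a\mu(C_a)D_{\mu^a}(P^\sigma)\le\Lambda G(\sigma),\qquad\Lambda=2\phi^{-2}=800(m+1)^8. \tag{B-4}$$

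**Reference models:** Let $Q_a$ be the model that Theorem 2 provides for $\mu^a$, and let $a(k)$ be the class of $k$. For any law, define

$$\Phi(f)=\sum_k\mu_k\,h(P_k^f,Q_{a(k)}^f),\qquad\Psi(f)=\sum_{k,l}e_{kl}\,h(Q_{a(k)}^f,Q_{a(l)}^f).$$

Since $h$ is a squared distance,

$$G\le3(2\Phi+\Psi),\qquad\Psi\le3(2\Phi+G). \tag{B-5}$$

For a schedule, Theorem 2 and (B-4) give $\Phi(\sigma)\le20\Lambda G(\sigma)$. Hence

$$2\Phi(\sigma)+\Psi(\sigma)\le8\Phi(\sigma)+3G(\sigma)\le163\Lambda G(\sigma). \tag{B-6}$$

For an admissible law $f$, collect the terms of $2\Phi(f)+\Psi(f)$ with $a(k)=a$. Apply (7) to each of them with $Q=Q_a$, and use $1-\alpha^2\le2h$. These terms total at most $8E_{Q_a}[2\Phi(\sigma)+\Psi(\sigma)]$. Summing over the $r\le m$ classes and using (B-5) and (B-6),

$$G(f)\le24\cdot163\,m\Lambda\max_{\sigma\in\mathcal A}G(\sigma).$$

Since $\Lambda=800(m+1)^8$, this proves $\Gamma(b)\le Cm^9$. □
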